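# Discovering the Memory of Stationary Random Processes without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the finite memory $q$ of a real-valued stationary Markov process can be learned from one trajectory when the law of the next observation is merely a measurable function of the past. First, let the conditional laws range over a known, weakly compact family whose densities are uniformly bounded above and below on bounded intervals. We prove that $q$ can be consistently estimated *if and only if* no two members of the family lie in the same Gleason part of its closed convex hull. For the densities proportional to $e^{\theta y}$ on $[-1,1]$, $|\theta|\le 1/2$, every memory can be discovered. For the densities $(1+\theta y)/2$, memories 0 and 1 can be recognized, but memory 2 cannot be told from any larger one, even when the predictor function is continuous. Second, for nonlinear autoregressions with i.i.d. noise of *unknown* density $f$, we construct a strongly consistent estimator of $q$ and of all the relevant lags, assuming only that the regression function and $|\ln f|$ grow at most polynomially. Finally, we answer a question of Modha and Masry: the memory selected by their Legendre predictor need not converge to $q$.

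KEY WORDS: Time series prediction, Markov order, lag selection, order consistency, nonlinear autoregression, conditional independence, Gleason parts.

## I Introduction

A predictor of a stationary process $\{X_t\}_{t=-\infty}^{\infty}$ must decide how many past values to use. Modha and Masry [13] constructed *memory-universal* predictors, which do not know the true memory $q$ and yet satisfy the same risk bounds as their counterparts that do. They left open whether the memory selected by their scheme converges to $q$ [13, Remark 6.5]. Behind this question is a more basic one: when can the memory of a real-valued process be discovered at all?

The order of an ergodic Markov chain on a countable alphabet can always be discovered [14]. For real values, the consistent nonparametric procedures known to us assume a smooth predictor function. They compare fits with $p$ and $p+1$ lags, and smoothness tells them how much of the difference may be approximation error. Without smoothness, the fine digits of recent values can imitate the effect of older values. The same mechanism makes conditional independence untestable in general [5, 16], so smoothness may appear indispensable.

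We show that it is not, and we identify what takes its place.

1. Suppose that the conditional laws belong to a known, weakly compact family $F$ with locally uniform upper and lower bounds on the densities. Then the memory can be discovered exactly when no segment joining two members of $F$ can be prolonged at both ends within the mixtures of $F$ (Theorem 3.1).

2. Suppose that $X_t=m(X_{t-1},\dots,X_{t-q})+\varepsilon_t$, where the noise is i.i.d. with unknown density $f$, and where $m$ and $|\ln f|$ have polynomial growth. Then one estimator finds $q$ and all the relevant lags, almost surely (Theorem 4.1). It needs no continuity, no moments, no mixing rate, and no upper bound on $q$. Theorem 4.2 allows a conditional scale as well, when the noise has a light tail.

3. In the bounded, exponentially mixing setting of [13], every consistent predictor uses an unbounded number of lags on some process of memory 2 with a continuous predictor function (Theorem 3.2 and Remark 6.2). Even under the differentiability assumption of [13], the memory selected by the Legendre scheme can be wrong with probability tending to one (Proposition 6.1).

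The positive results rest on one observation. Take two cells of past values that differ only in an irrelevant lag. The law of the next observation given either cell is a mixture of conditional laws. No bound on the size of the cells makes the two mixtures close. However, their mixing measures are always *within a bounded factor of one another*. This holds exactly, at every resolution, so it can be tested with no allowance for approximation error. It remains to decide whether a relevant lag can satisfy the same constraint, and that is a question of convex geometry.

Section II fixes notation. Sections III and IV state the results for known families and for unknown noise. Section V presents the abstract scheme behind the positive results. Section VI discusses earlier work and the estimator of [13], and Section VII contains the proofs.

## II Preliminaries

Let $I$ be $[-1,1]$ or $\mathbf R$. For integers $R\ge1$, put $I_R=I\cap[-R,R]$. Write $|G|$ for the Lebesgue measure of $G$, let $\mathcal F_t=\sigma(X_u:u\le t)$, and let
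$$Z_t^p=(X_{t-1},\dots,X_{t-p}).$$
Thus coordinate $j$ of a block of past values is the value at lag $j$.

**ASSUMPTION 2.1 (finite memory)** *The process is stationary and $I$-valued. For some finite $Q$, the law of $X_t$ given $\mathcal F_{t-1}$ is $\Pi(Z_t^Q)$, where the kernel $\Pi$ is a Borel map from $I^Q$ to laws equivalent to Lebesgue measure on $I$.*

All finite-dimensional marginals are then equivalent to Lebesgue measure. The chain $\{Z_t^Q\}$ is irreducible, so its invariant law is unique and the process is ergodic [12].

Call lag $j$ *irrelevant* if $\Pi$ agrees almost everywhere with a map that does not depend on $x_j$. Let $S$ be the set of the other, *relevant*, lags. The *memory* is $q=\max S$, with $\max\emptyset=0$. By Fubini's theorem, we may take $\Pi$ to depend only on the lags in $S$. If distinct values of $\Pi$ have distinct means, then $q$ is also the least memory of the predictor function $E[X_t\mid\mathcal F_{t-1}]$, which is the notion used in [13].

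An estimator is a sequence of measurable functions of $X_1,\dots,X_N$. An estimator $\hat S_N$ of $S$ yields the estimator $\hat q_N=\max\hat S_N$ of $q$.

Let $\varphi_1\equiv1$, and let $\varphi_2,\varphi_3,\dots$ be dense in the unit ball of $C_0(I)$. Weak convergence of subprobability measures on $I$ is metrized by
$$\rho(\mu,\mu')=\sum_{i\ge1}2^{-i}\Big|\int\varphi_i\,d\mu-\int\varphi_i\,d\mu'\Big|. \tag{1}$$
The distance between two pairs of measures is the sum of the two coordinate distances. Dyadic intervals and cubes always have side at most 1.

## III Memory Discovery for a Known Family of Laws

### A Families and Parts

**ASSUMPTION 3.1 (nondegenerate family)** *$F$ is a weakly compact set of laws on $I$. For each $R$ there is $\Lambda(R)<\infty$ such that every member of $F$ has a density lying between $1/\Lambda(R)$ and $\Lambda(R)$ on $I_R$.*

Every Borel kernel $\Pi:I^Q\to F$ satisfies Doeblin's condition in $Q$ steps. It therefore defines a unique stationary process, which is exponentially strongly mixing. Let $\mathcal A(F)$ be the class of all these processes, over all $Q$.

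The closed convex hull $K$ of $F$ consists of the mixtures $\int P\,\nu(dP)$, where $\nu$ is a probability measure on $F$. Two laws $P,P'\in K$ lie in the same *part*, or Gleason part [2], if for some $r>0$
$$P+r(P-P')\in K\quad\text{and}\quad P'+r(P'-P)\in K. \tag{2}$$

### B A Dichotomy

**THEOREM 3.1 (when the memory can be discovered)** *Suppose that Assumption 3.1 holds.*

*(a) If no two distinct members of $F$ lie in the same part, there is an estimator $\hat S_N$ such that, for every process in $\mathcal A(F)$, almost surely $\hat S_N=S$ for all large $N$. Moreover, for every $N$,*
$$\Pr\{\hat S_N\not\subset S\}\le4N\exp(-N^{1/4}/2). \tag{3}$$

*(b) Otherwise there is a finite $q_0$ with the following property. Let $q\ge q_0$, and suppose that $\Pr\{\hat q_N=q+1\}\to1$ for every process in $\mathcal A(F)$ of memory $q+1$. Then some process in $\mathcal A(F)$ of memory $q$ satisfies*
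$$\limsup_{N\to\infty}\Pr\{\hat q_N=q+1\}=1.$$

Part (a) is proved in Sub-section VII.B, and part (b) in Sub-section VII.C.

**EXAMPLE 3.1 (exponential families)** Let $F$ consist of the densities proportional to $h(y)e^{\theta y}$. Here $h$ is positive and continuous, and $\theta$ ranges over a compact subset of the interior of the natural parameter space. By uniqueness of Laplace transforms, no member is a nontrivial mixture of members. Each member is therefore an extreme point of $K$, and case (a) holds.

**EXAMPLE 3.2 (linear families)** Let $F$ consist of the densities $(1+\theta y)/2$ on $[-1,1]$, with $\theta$ in a compact set $\Theta\subset[-1/2,1/2]$. Then $K$ is a segment, whose parts are its two endpoints and its interior. Hence the memory can be discovered if and only if $\Theta$ has at most three points.

**EXAMPLE 3.3 (Cauchy laws)** Let $F$ consist of the Cauchy laws with location $a$ and scale $b$, where $z=a+ib$ ranges over a closed disc in the upper half-plane. The density $\pi^{-1}\operatorname{Im}(y-z)^{-1}$ is harmonic in $z$. The law at an interior point is thus the mixture of the boundary laws with respect to a Poisson kernel. Two such kernels have bounded ratios, which gives (2). So case (b) holds.

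For the full linear family we can locate the boundary exactly.

**THEOREM 3.2 (the linear family)** *Let $F$ be as in Example 3.2, with $\Theta=[-1/2,1/2]$.*

*(a) There is an estimator that equals $\min(q,2)$ for all large $N$, almost surely, for every process in $\mathcal A(F)$.*

*(b) Let $Q_1,Q_2,\dots$ be integers, each at least 3. Suppose that, for each $n$, $\Pr\{\hat q_N\ge Q_n\}\to1$ for every process in $\mathcal A(F)$ with memory $Q_n$ and an infinitely differentiable predictor function. Then there are a process in $\mathcal A(F)$ with memory 2 and a continuous predictor function, and sample sizes $N_1<N_2<\cdots$, such that $\Pr\{\hat q_{N_n}\ge Q_n\}\to1$.*

The proof is in Sub-section VII.D. A constant sequence $Q_n$ shows that memory 2 cannot be told from any given larger memory. A sequence $Q_n\to\infty$ shows that one cannot even learn an upper bound on $q$ that stays bounded.

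## IV Memory Discovery under Unknown Noise

### A Nonlinear Autoregressions

Let $I=\mathbf R$. Consider a stationary solution of
$$X_t=m(Z_t^Q)+\sigma(Z_t^Q)\,\varepsilon_t, \tag{4}$$
where $m$ and $\sigma>0$ are Borel, and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$ with density $f$. None of $Q$, $m$, $\sigma$, $f$ is known.

**ASSUMPTION 4.1 (polynomial growth)** *For some unknown $D<\infty$ and all $x,y$,*
$$|m(x)|+\sigma(x)+1/\sigma(x)\le(2+\|x\|_\infty)^D,\qquad|\ln f(y)|\le(2+|y|)^D.$$

This implies Assumption 2.1. The relevant lags are those on which the pair $(m,\sigma)$ depends. Gaussian, Laplace, Student and Cauchy noise are allowed, and $m$ and $f$ may be discontinuous everywhere.

### B Order Consistency

**THEOREM 4.1 (additive noise)** *There is an estimator $\hat S_N$ such that, for every stationary process (4) with $\sigma\equiv1$ that satisfies Assumption 4.1, almost surely $\hat S_N=S$ for all large $N$.*

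**THEOREM 4.2 (conditionally scaled noise)** *There is an estimator with the same property for every stationary process (4) that satisfies Assumption 4.1 and has $Ee^{\lambda\varepsilon_0}<\infty$ for all $\lambda>0$.*

The proofs are in Sub-section VII.B. By Example 3.3, the tail condition in Theorem 4.2 cannot be dropped, even when $f$ is known.

## V Abstract Estimation Framework

### A Linked Laws

Let $\mathbb F$ be a collection of Borel sets of laws, and let $L\ge1$. Define $\Gamma(\mathbb F,L)$ as the closure of the set of pairs
$$\Big(\int P\,\nu(dP),\ \int P\,\nu'(dP)\Big),\qquad\nu\le L\nu',\quad\nu'\le L\nu, \tag{5}$$
where $\nu,\nu'$ are subprobability measures carried by a common $F\in\mathbb F$. Two laws are *linked through* $\mathbb F$ if they form a pair in $\Gamma(\mathbb F,L)$ for some $L$.

The scheme takes as inputs an integer $k\ge0$, numbers $\Lambda(R)\ge1$, and collections $\mathbb F_R$.

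**ASSUMPTION 5.1 (valid inputs)** *For each $R$ there is $F\in\mathbb F_R$ such that the following holds almost surely on $\{Z_0^k\in I_R^k\}$. The law of $X_0$ given $\mathcal F_{-1}$ belongs to $F$, and its density lies between $1/\Lambda(R)$ and $\Lambda(R)$ on $I_R$.*

For $k=0$, the event in this assumption is the whole space.

**ASSUMPTION 5.2 (separation)** *No two distinct values of $\Pi$ are linked through any $\mathbb F_R$.*

### B An Abstract Scheme for Computing $\hat S_N$

A *probe* is a tuple $(R,p,j,C,C')$ with $1\le j\le p$, where $C,C'\subset I_R^p$ are dyadic cubes that differ by a translation along axis $j$. Fix an enumeration of the probes. For a given probe, put
$$\mathcal T=\{t:\ p+k<t\le N,\ Z_{t-p}^k\in I_R^k\},\qquad
\hat\mu_C=\frac1N\sum_{t\in\mathcal T}1\{Z_t^p\in C\}\,\delta_{X_t}, \tag{6}$$
and define $\hat\mu_{C'}$ in the same way.

> **Inputs:** $k$, $\{\Lambda(R)\}$, $\{\mathbb F_R\}$.
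>
> **Estimation Scheme:**
> 1. Among the first $N$ probes, retain those with $p+1\le N^{1/4}$.
> 2. Flag a retained probe if the distance from $(\hat\mu_C,\hat\mu_{C'})$ to $\Gamma(\mathbb F_R,\Lambda(R)^{2p})$ exceeds $2N^{-1/4}$.
>
> **Output:** The set $\hat S_N$ of the lags $j$ of the flagged probes.

Figure 1: Scheme for computing $\hat S_N$.

**THEOREM 5.1** *Under Assumptions 2.1 and 5.1, the bound (3) holds for every $N$. If Assumption 5.2 also holds, then almost surely $\hat S_N=S$ for all large $N$.*

The proof is in Sub-section VII.A.

## VI Discussion

**REMARK 6.1 (related works)**

- For discrete alphabets, order consistency was established by Csiszár and Shields [8] and by Morvai and Weiss [14]; see also [15]. There, one can condition on the exact past, so no approximation error arises.

- Cheng and Tong [7], Yao and Tong [20], Vieu [18], and Tschernig and Yang [17] proved order or lag consistency for real-valued processes under smoothness and mixing conditions. Theorems 4.1 and 4.2 dispense with those conditions. They use instead the independence of the noise and Assumption 4.1.

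- Shah and Peters [16] showed that a test of conditional independence that is valid for all distributions with densities has only trivial power. Boeken et al. [5] obtained impossibility results for consistent testing, in the topological tradition of Dembo and Peres [9]. Known ways around this obstacle use a convergence rate for a regression [16] or a known law of the covariates [6]. The uniform bound (3) uses neither. Our negative results share with [16] the idea of hiding information in fine digits, and the random labelling of cells is familiar from [11, Ch. 7]. The additional difficulty here is that the covariates cannot be chosen freely. They are generated by the kernel itself, whose values must stay in $F$.

- The relation between parts and comparable representing measures goes back to Bishop [4]. The cross-convolution step in Lemma 7.4(b) is familiar from blind channel identification [19]. We know of no earlier use of parts in order selection.

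**REMARK 6.2 (the memory used by a predictor)** Suppose that a predictor uses $\hat p_N$ lags and is consistent, in integrated mean-squared error, on the class of Theorem 3.2. Any function of fewer than $q$ lags has an error bounded away from zero, so $\Pr\{\hat p_N\ge q\}\to1$. By Theorem 3.2(b), $\hat p_N$ is unbounded in probability on some process of memory 2 with a continuous predictor function. This applies to the Legendre scheme of [13] run with mixing exponent $\beta=1/2$, which is consistent on this class by [13, Theorem 4.3].

Differentiability does not make that scheme order consistent. The scheme minimizes the empirical squared error plus a penalty, over the memory $p\le k_1$ and the dimension $n\le k_2(p)$. The candidates are the polynomials on $[-1,1]^p$ of coordinatewise degree below $n$ and squared $L^2$ norm at most $2^p$, clipped to $[-1,1]$. Take $\beta=1$ and $k_1=\lceil\ln N\rceil$. The effective number of observations is then $M\asymp\sqrt N$, we have $k_2(p)\ge M^{1/p}$, and for $p\le2$ the penalty satisfies
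$$\operatorname{pen}(p,n)\asymp n^p\ln(nM)/M. \tag{7}$$

**PROPOSITION 6.1** *There is an exponentially strongly mixing Markov chain on $[-1,1]$ of memory 1, with a bounded marginal density and predictor function $|x|^3/8$, for which the memory $\tilde p$ selected by this scheme satisfies $\Pr\{\tilde p=1\}\to0$.*

The proof is in Sub-section VII.E.

**REMARK 6.3 (memory-universality)** Let $\hat m_{(q,N)}$ be any predictor that is given $q$. Under Theorem 3.1(a), 4.1 or 4.2, the predictor $\hat m_{(\hat q_N,N)}$ coincides with it for all large $N$, almost surely. This is a pathwise form of memory-universality that requires no smoothness.

**REMARK 6.4 (limitations)** We give no bound on the time needed to detect a relevant lag, and we make no claim of computational efficiency. The results do not cover infinite memory or unknown noise of bounded support.

## VII Derivations

### A Proof of Theorem 5.1

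For a probe, define the random measure
$$\bar\mu_C(\cdot)=\frac1N\sum_{t\in\mathcal T}\Pr\{Z_t^p\in C,\ X_t\in\cdot\mid\mathcal F_{t-p-1}\}. \tag{8}$$
Note that $\{t\in\mathcal T\}\in\mathcal F_{t-p-1}$.

**LEMMA 7.1** *For $\eta>0$,*
$$\Pr\{\rho(\hat\mu_C,\bar\mu_C)>\eta\}\le2\exp\big(-N\eta^2/(2(p+1))\big).$$

PROOF: Let $M_i=\int\varphi_i\,d(\hat\mu_C-\bar\mu_C)$. Then $NM_i$ is a sum of terms $Y_t-E[Y_t\mid\mathcal F_{t-p-1}]$, where $Y_t\in[-1,1]$ is $\mathcal F_t$-measurable. Each residue class of $t$ modulo $p+1$ gives a martingale with at most $N/(p+1)$ increments. The Hoeffding–Azuma bound [1] in each class, followed by Jensen's inequality across the classes, gives
$$Ee^{\lambda M_i}\le e^{\lambda^2(p+1)/(2N)},\qquad\lambda\in\mathbf R.$$
By Jensen's inequality in (1), $Ee^{\lambda\rho(\hat\mu_C,\bar\mu_C)}\le2e^{\lambda^2(p+1)/(2N)}$ for $\lambda>0$. Apply Markov's inequality with $\lambda=N\eta/(p+1)$. □

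**LEMMA 7.2 (irrelevant lags)** *Under Assumption 5.1, if $j\notin S$, then almost surely $(\bar\mu_C,\bar\mu_{C'})\in\Gamma(\mathbb F_R,\Lambda(R)^{2p})$.*

PROOF: For $t\in\mathcal T$, let $w_t$ be the conditional density of $Z_t^p$ given $\mathcal F_{t-p-1}$, and let $z_t$ denote the values before time $t-p$. Then
$$\bar\mu_C=\frac1N\sum_{t\in\mathcal T}\int_C\Pi(x,z_t)\,w_t(x)\,dx. \tag{9}$$
The density $w_t$ is a product of $p$ transition densities. For $x\in I_R^p$, Assumption 5.1 applies to each factor and to $\Pi(x,z_t)$. Hence $\Lambda(R)^{-p}\le w_t\le\Lambda(R)^p$ and $\Pi(x,z_t)\in F$, almost everywhere on $I_R^p$.

Write $C'=C+v$. Since $j$ is irrelevant, $\Pi(x+v,z_t)=\Pi(x,z_t)$. Thus $\bar\mu_{C'}$ is given by (9) with $w_t(x+v)$ in place of $w_t(x)$. The two weights differ by a factor of at most $\Lambda(R)^{2p}$. Their images under $(t,x)\mapsto\Pi(x,z_t)$ are measures $\nu,\nu'$ as in (5). □

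By the ergodic theorem, $\hat\mu_C$ converges almost surely to
$$\mu_C(\cdot)=\Pr\{Z_{-p}^k\in I_R^k,\ Z_0^p\in C,\ X_0\in\cdot\}.$$
This measure has positive mass. Let $\mu_C^*$ be its normalization.

**LEMMA 7.3 (relevant lags)** *If $j\in S$, there are an integer $R$, probes $(R,q,j,C_n,C_n')$ with sides tending to zero, and distinct values $P,P'$ of $\Pi$, such that $\mu^*_{C_n}\to P$ and $\mu^*_{C_n'}\to P'$.*

PROOF: Take $p=q$. Consider the pairs $x,x'\in I_R^q$ that differ only in coordinate $j$ and have $\Pi(x)\ne\Pi(x')$. For large $R$, they form a set of positive $(q+1)$-dimensional measure.

We have $\mu_C=\int_C\Pi(x)w(x)\,dx$, where $w$ is integrable and positive almost everywhere. Apply Lebesgue's differentiation theorem to the countably many functions $w(x)\int\varphi_i\,d\Pi(x)$. It shows that, for almost every $x$, $\mu_C^*\to\Pi(x)$ as the dyadic cube $C$ shrinks to $x$. By Fubini's theorem, some pair $x,x'$ as above consists of two such points. Take the dyadic cubes containing them. □

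PROOF OF THEOREM 5.1: By Lemma 7.2, a probe with $j\notin S$ is flagged only if $\rho(\hat\mu,\bar\mu)>N^{-1/4}$ for one of its two cubes. Lemma 7.1 and a union bound give (3). By the Borel–Cantelli lemma, almost surely $\hat S_N\subset S$ for all large $N$.

Let $j\in S$, take the probes of Lemma 7.3, and put $L=\Lambda(R)^{2q}$. Suppose that every pair $(\mu_{C_n},\mu_{C_n'})$ lies in $\Gamma(\mathbb F_R,L)$. Normalizing $\nu$ and $\nu'$ in (5) replaces $L$ by at most $L^2$. So the normalized pairs lie in the closed set $\Gamma(\mathbb F_R,L^2)$, and so does their limit $(P,P')$. This contradicts Assumption 5.2.

Hence the limit pair of one fixed probe is at a positive distance from $\Gamma(\mathbb F_R,L)$. Almost surely, that probe is flagged for all large $N$. Since $S$ is finite, the theorem follows. □

### B Proofs of Theorems 3.1(a), 4.1, and 4.2

**LEMMA 7.4 (three cases of separation)**

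*(a) If $F$ is weakly compact, two laws linked through $\{F\}$ lie in the same part.*

*(b) Fix $B<\infty$. Let $\mathbb F$ consist of the sets $\{\delta_a*\gamma:|a|\le B\}$, where $\gamma$ ranges over all laws on $\mathbf R$. Two distinct translates of a law are never linked through $\mathbb F$.*

*(c) Let $\varepsilon$ be unbounded above, with $Ee^{\lambda\varepsilon}<\infty$ for all $\lambda>0$. If $b,b'>0$ and the laws of $a+b\varepsilon$ and $a'+b'\varepsilon$ are linked through any collection, then $(a,b)=(a',b')$.*

PROOF: (a) By compactness, the two laws have the form (5) with probability measures $\nu,\nu'$ on $F$. For $r=1/L$, both $\nu+r(\nu-\nu')$ and $\nu'+r(\nu'-\nu)$ are probability measures on $F$. This gives (2).

(b) Let $P=\delta_a*\gamma$ and $P'=\delta_{a'}*\gamma$. Suppose that $\nu_n*\gamma_n\to P$ and $\nu_n'*\gamma_n\to P'$, where $\nu_n,\nu_n'$ are carried by $[-B,B]$ and satisfy the inequalities in (5). Along a subsequence, $\nu_n\to\nu$ and $\nu_n'\to\nu'$. The limits are probability measures satisfying the same inequalities, so they have the same compact support.

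The unknown laws $\gamma_n$ are eliminated by the identity
$$(\nu_n*\gamma_n)*\nu_n'=(\nu_n'*\gamma_n)*\nu_n.$$
In the limit, it reads $\gamma*\delta_a*\nu'=\gamma*\delta_{a'}*\nu$. The characteristic function of $\gamma$ is nonzero near the origin, and those of $\delta_a*\nu'$ and $\delta_{a'}*\nu$ are entire. Hence $\delta_a*\nu'=\delta_{a'}*\nu$. Comparing the largest points of the supports gives $a=a'$.

(c) Linked laws satisfy $P\le LP'$ and $P'\le LP$, since these inequalities survive weak limits. With $\psi(\lambda)=\ln Ee^{\lambda\varepsilon}$, the function
$$(a-a')\lambda+\psi(b\lambda)-\psi(b'\lambda)$$
is therefore bounded on $\lambda>0$. If $b>b'$, convexity gives $\psi(b\lambda)-\psi(b'\lambda)\ge(b-b')\lambda\,\psi'(b'\lambda)$. This grows superlinearly, because $\psi'(\lambda)\to\infty$ when $\varepsilon$ is unbounded above. By symmetry $b=b'$, and then $a=a'$. □

PROOF OF THEOREM 3.1(a): Apply Theorem 5.1 with $k=0$ and $\mathbb F_R=\{F\}$. Lemma 7.4(a) gives Assumption 5.2. □

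PROOF OF THEOREMS 4.1 AND 4.2: Valid inputs are now unknown, so we first learn them. For $k\ge1$, put $\Lambda_k(R)=\exp((R+1)^k)$. Let $\mathcal H_{k,R}$ consist of the functions
$$1_J-\min\{1,\Lambda_k(R)|J|\},\qquad\frac{|J|}{\Lambda_k(R)}-1_J,\qquad\frac23-1_{[-\Lambda_k(R),\Lambda_k(R)]},$$
where $J$ ranges over the dyadic subintervals of $I_R$. Call $k$ *admissible* if, for all $R$ and all $h\in\mathcal H_{k,R}$,
$$E[h(X_0)\mid\mathcal F_{-1}]\le0\quad\text{almost surely on }\{Z_0^k\in I_R^k\}. \tag{10}$$
The transition density is $\sigma(x)^{-1}f((y-m(x))/\sigma(x))$. By Assumption 4.1, its logarithm is bounded in absolute value by a polynomial in $R$ when $\|x\|_\infty,|y|\le R$. The same is true of its $1/6$ and $5/6$ quantiles. So every sufficiently large $k$ is admissible. Let $k_*$ be the least admissible value.

For each $k$, enumerate the triples $(R,h,C)$ in which $h\in\mathcal H_{k,R}$, and $C$ is a dyadic cube of some dimension $p\ge k$ whose first $k$ sides lie in $I_R$. Reject $k$ if one of the first $N$ triples has
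$$\sum_{p<t\le N}1\{Z_t^p\in C\}\,h(X_t)>N^{3/4}.$$
Let $\hat k_N$ be the least unrejected $k\le N$, or $N$ if there is none.

For $k=k_*$, each sum is a supermartingale with increments in $[-1,1]$. The rejection probability is at most $Ne^{-\sqrt N/2}$, which is summable. For $k<k_*$, (10) fails. By Lebesgue's differentiation theorem, some fixed triple then has $E[1\{Z_0^p\in C\}h(X_0)]>0$. By the ergodic theorem, this $k$ is rejected for all large $N$. Thus almost surely $\hat k_N=k_*$ for all large $N$.

Run Figure 1 with $k=\hat k_N$ and $\Lambda=\Lambda_k$. Its output eventually equals the output for $k_*$. So it suffices to check Assumptions 5.1 and 5.2 for $k_*$. The density bounds follow from (10).

For Theorem 4.1, let $\mathbb F_R$ be the collection in Lemma 7.4(b) with $B=\Lambda_k(R)$. Shift the noise so that its median is zero. The third function in $\mathcal H_{k,R}$ then forces $|m|\le B$ on $\{Z_0^k\in I_R^k\}$. This gives Assumption 5.1, and Lemma 7.4(b) gives Assumption 5.2.

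For Theorem 4.2, let the only member of $\mathbb F_R$ be the set of all laws, and use Lemma 7.4(c). □

### C Proof of Theorem 3.1(b)

We first show that the fine digits of an observation can serve as hidden randomness. All kernels in this sub-section take values in $F$.

Let $G\subset[-1,1]$ have $|G|<2$. A *seeded kernel* on $G$ is a Borel map $\Pi(x_1,\xi_1,\dots,x_q,\xi_q)$ that depends on the seed $\xi_i$ only when $x_i\in G$. Start it from a block with no coordinate in $G$, and attach a fresh seed, drawn independently from a fixed law, to each new observation. We say that it *imitates* a kernel $\tilde\Pi$ if the law of each observation, given the earlier observations but not their seeds, is the one prescribed by $\tilde\Pi$.

Write $\Pr_\Pi$ for the stationary law with kernel $\Pi$.

**LEMMA 7.5** *Fix $N$, $Q\ge q$, and $\delta>0$. Let $E$ be an event determined by $X_1,\dots,X_N$.*

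*(a) There is $\eta>0$ such that $|\Pr_\Pi(E)-\Pr_{\Pi'}(E)|\le\delta$ whenever two kernels $\Pi,\Pi'$ on $I^Q$ agree on all blocks with no coordinate in a set $G\subset[-1,1]$ of measure at most $\eta$.*

*(b) Suppose that a seeded kernel imitates a kernel $\tilde\Pi$ on $I^Q$. Then there is a step function $\xi(\cdot)$ such that the kernel $\Pi'(x)=\Pi(x_1,\xi(x_1),\dots,x_q,\xi(x_q))$ satisfies $\Pr_{\Pi'}(E)\ge\Pr_{\tilde\Pi}(E)-\delta$.*

PROOF: Every law in $F$ dominates $\kappa$ times the uniform law on $[-1,1]$, where $\kappa=2/\Lambda(1)$. Two chains with the same kernel can therefore be coupled within $Q$ steps with probability at least $\kappa^Q$. Choose $T$ with $(1-\kappa^Q)^T\le\delta/3$, and put $M=TQ+N$. For any kernel on $I^Q$ and any starting block, the last $N$ of $M$ steps are within $\delta/3$ of a stationary sample in total variation.

(a) Start both chains at the same block outside $G$. They can be kept equal until one visits $G$, which happens within $M$ steps with probability at most $M\Lambda(1)\eta$. Choose $\eta$ so that this is at most $\delta/3$.

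(b) Partition $[-1,1]$ into intervals of length at most $h$, and give each interval an independent seed. Until two observations fall in the same interval, every visit to $G$ meets an unused seed. Up to that time, the run can be coupled with the run that uses fresh seeds. A repeated interval has probability at most $M^2\Lambda(1)h$, which is at most $\delta/3$ for small $h$.

Averaged over the assignment of seeds, the last $N$ steps thus belong to $E$ with probability at least $\Pr_{\tilde\Pi}(E)-2\delta/3$. Some assignment does at least as well. Passing to its stationary law costs a further $\delta/3$. □

PROOF OF THEOREM 3.1(b): Let $P_0\ne P_1$ in $F$ satisfy (2). Put $A=P_0+r(P_0-P_1)$, $B=P_1+r(P_1-P_0)$, and $s=r/(1+2r)\in(0,1/2)$. Then
$$P_0=(1-s)A+sB,\qquad P_1=sA+(1-s)B. \tag{11}$$
Since $A,B\in K$, there are Borel maps $\alpha_0,\alpha_1:[0,1]\to F$ whose averages are $A$ and $B$.

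Let $a,b$ be densities of $A,B$, and put
$$\pi(y)=\frac{s\,b(y)}{(1-s)a(y)+s\,b(y)}.$$
Since $A\ne B$, there are $d>0$ and a Borel set $H$ with $0<|H|\le1$ on which $\pi\ge s+d$. Set $q_0=1+\lceil2d^{-2}\ln(1/s)\rceil$, and fix $q\ge q_0$.

*The stages.* We shall choose disjoint sets $G_0,G_1,\dots\subset[-1,1]\setminus H$ with $0<|G_n|\le2^{-n-2}$. For $1\le i\le q$, say that a block $x$ is in *phase $i$ of $G_n$* if
$$x_1,\dots,x_{i-1}\in H\quad\text{and}\quad x_i\in G_n.$$
A block is in at most one phase of at most one $G_n$.

Let $\Pi_0$ equal $P_1$ in phase $q$ of $G_0$, and $P_0$ elsewhere. We obtain $\Pi_n:I^q\to F$ from $\Pi_{n-1}$ by changing it only in the phases of $G_n$. Let $\tilde\Pi_n$ agree with $\Pi_{n-1}$ except in phase $q$ of $G_n$, where it equals $P_c$ with $c=1_H(x_{q+1})$. The kernel $\tilde\Pi_n$ has memory $q+1$.

*Imitating $\tilde\Pi_n$ with $q$ lags.* A seed consists of the following independent variables: Bernoulli$(s)$ labels $J_i^0,J_i^1$ for $1\le i<q$, and uniform variables $V_1,\dots,V_q,W$ on $[0,1]$. Put
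$$U=\operatorname{sign}\sum_{i<q}(J_i^1-J_i^0),\qquad\operatorname{sign}0=0.$$
For $y\in H^{q-1}$, let $\tau(y)$ be the mean of $U$ when each $J_i^1$ is instead Bernoulli$(\pi(y_i))$. The function $\tau$ is symmetric, and Hoeffding's inequality gives
$$\tau(y)\ge1-2e^{-(q-1)d^2/2}\ge1-2s. \tag{12}$$

Outside the phases of $G_n$, the seeded kernel equals $\Pi_{n-1}$. In phase $i$ of $G_n$, it uses the seed of $x_i$ and takes the value $\alpha_\ell(V_i)$, where
$$\ell=\begin{cases}J_i^c\ \text{ with }c=1_H(x_{i+1}),&i<q,\\[4pt]
1\Big\{W\le\dfrac12+\Big(\dfrac12-s\Big)\dfrac{U}{\tau(x_1,\dots,x_{q-1})}\Big\},&i=q.\end{cases} \tag{13}$$
Only $q$ lags are used. By (12), the threshold in (13) lies in $[0,1]$.

Suppose that $X_u\in G_n$ receives a fresh seed. Put $c=1_H(X_{u-1})$, and condition on a history with $X_{u+1},\dots,X_{u+i-1}\in H$. After $V_l$ is integrated out, $X_{u+l}$ was drawn from $A$ or $B$ according as $J_l^c$ was 0 or 1. By Bayes' formula, the labels remain independent. For $l<i$, the label $J_l^c$ is Bernoulli$(\pi(X_{u+l}))$. The other labels, as well as $V_i$ and $W$, keep their original laws.

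If $i<q$, the next observation therefore has law $(1-s)A+sB=P_0$. If $i=q$, the conditional mean of $U$ is $(2c-1)\tau$. So $\ell=1$ has conditional probability $s$ when $c=0$, and $1-s$ when $c=1$. By (11), the next observation has law $P_c$. Thus the seeded kernel imitates $\tilde\Pi_n$.

*Passing to the limit.* By hypothesis, there is $N_n>N_{n-1}$ such that $E_n=\{\hat q_{N_n}=q+1\}$ has probability at least $1-1/n$ under $\tilde\Pi_n$. Lemma 7.5(b) gives a kernel $\Pi_n$ with $\Pr_{\Pi_n}(E_n)\ge1-2/n$. Let $\eta_n$ be given by Lemma 7.5(a) for $E_n$ and $\delta=1/n$. At the later stages $l>n$, require $|G_l|\le2^{-l}\eta_n$. Each stage is subject to only finitely many such requirements.

Let $\Pi_\infty$ incorporate the changes from all the stages. It agrees with $\Pi_n$ on blocks with no coordinate in $\bigcup_{l>n}G_l$, so $\Pr_{\Pi_\infty}(E_n)\ge1-3/n$. It equals $P_1$ on $H^{q-1}\times G_0$ and $P_0$ on $H^q$, so its memory is exactly $q$. □

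### D Proof of Theorem 3.2

PROOF OF PART (a): Take $k=0$ and $R=1$. Let
$$\Delta_\epsilon=\{(aP,a'P'):\ a,a'\in[0,1],\ \|P-P'\|_{TV}\le\epsilon\},$$
where $P,P'$ are laws. Run Figure 1 twice, with $\Gamma$ replaced as follows. The first run uses all probes and the set $\Delta_0$. The second uses the probes with $j\ge2$ and the set $\Delta_{2h}$, where $h$ is the side of the cubes. Output 2 if the second run flags a probe. Otherwise output 1 if the first run flags a probe, and 0 if it does not.

If $q=0$, then $(\bar\mu_C,\bar\mu_{C'})\in\Delta_0$ for every probe.

Suppose that $q\le1$ and $j\ge2$, so that $C$ and $C'$ have the same first side $J$. In (9), $\Pi$ depends only on $x_1$. The weight depends on $x_1$ only through one factor $(1+\theta x_1)/2$, whose values on $J$ differ by a factor of at most $1+h$. The normalized weight of $x_1$ is thus within $h$ of the uniform law on $J$ in total variation. Hence $(\bar\mu_C,\bar\mu_{C'})\in\Delta_{2h}$.

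By Lemma 7.1 and the Borel–Cantelli lemma, the output is eventually at most $\min(q,2)$.

Conversely, let $q\ge1$ and apply Lemma 7.3 with $j=q$. Total variation is weakly lower semicontinuous. So for some probe, of small side $h$, the limit pair lies outside the closure of $\Delta_{2h}$. This probe is eventually flagged in the first run, and also in the second if $q\ge2$. □

PROOF OF PART (b): Identify a kernel with its parameter function $\theta(x)$. The predictor function is $\theta/3$, and averaging over seeds amounts to averaging $\theta$.

Put $\theta_0=0$. At stage $n\ge1$, choose a short interval $G_n\subset(2^{-n-1},2^{-n})$. Assume that $\theta_{n-1}(x_1,x_2)$ is infinitely differentiable, is bounded by $1/2$, and vanishes unless $x_1\in G_1\cup\dots\cup G_{n-1}$.

Put $\ell=Q_n-2$ and $a=2^{-n}$. Choose nonzero, infinitely differentiable functions $g_1,\dots,g_{\ell+1}$ with values in $[0,1]$ and disjoint supports in $G_n$. Let the seeds be fair signs, and define
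$$u_0(x,\xi)=x,\qquad u_i(x,\xi)=g_i(x)\,\xi\quad(1\le i\le\ell),\qquad u_{\ell+1}(x,\xi)=g_{\ell+1}(x).$$
Consider the seeded kernel with two lags
$$\theta_{n-1}(x_1,x_2)+a\sum_{i=1}^{\ell+1}u_i(x_1,\xi_1)\,u_{i-1}(x_2,\xi_2). \tag{14}$$
At most one term is nonzero at any point, so (14) is bounded by $1/2$.

We compute the kernel that (14) imitates. Let $\zeta_t$ be the fresh seed of $X_t$, and put $e_i(t)=E[u_i(X_t,\zeta_t)\mid\mathcal F_{t+1}]$. Here $\mathcal F_{t+1}$ is generated by the observations alone, and $e_0(t)=X_t$.

Let $1\le i\le\ell$ and $g_i(X_t)>0$. The parameter governing $X_{t+1}$ is then a multiple of the unused sign $\zeta_t$. Hence $X_{t+1}$ is uniform given $\mathcal F_t$, and Bayes' formula gives
$$e_i(t)=a\,g_i(X_t)^2\,X_{t+1}\,e_{i-1}(t-1).$$
This also holds when $g_i(X_t)=0$. If $g_{\ell+1}(X_t)>0$, the averaged parameter is $a\,g_{\ell+1}(X_t)\,e_\ell(t-1)$. Iterating the recursion shows that (14) imitates
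$$\tilde\theta_n(x)=\theta_{n-1}(x_1,x_2)+a^{\ell+1}g_{\ell+1}(x_1)\,x_{\ell+2}\prod_{l=1}^{\ell}g_{\ell+1-l}(x_{l+1})^2\,x_l.$$
This function is infinitely differentiable and has memory $\ell+2=Q_n$.

Choose $N_n>N_{n-1}$ such that $E_n=\{\hat q_{N_n}\ge Q_n\}$ has probability at least $1-1/n$ under $\tilde\theta_n$. Lemma 7.5(b) replaces the seeds in (14) by a step function, at a cost of $1/n$. By Lemma 7.5(a), we may alter this step function on a set of small measure, at a further cost of $1/n$. We do so to make it infinitely differentiable with values in $[-1,1]$, and not identically zero on $\{g_1>0\}$. Let $\theta_n$ be the resulting kernel.

As in Sub-section VII.C, take the later intervals so short that all the later stages together cost at most $1/n$. Since $\|\theta_n-\theta_{n-1}\|_\infty\le2^{-n}$, the limit $\theta_\infty$ is continuous. Its memory is exactly 2, because of the term $i=1$ in (14). Under $\theta_\infty$, the event $E_n$ has probability at least $1-4/n$. □

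### E Proof of Proposition 6.1

Let $J_-=[-1,-1/2]$, $J_0=[-1/4,1/4]$, $J_+=[1/2,1]$, and $m(x)=|x|^3/8$. Define a chain on the union of these intervals.

From $x\in J_\pm$, with probability $1/2$ move to a uniform point of $\pm[0,1/4]$. In all the remaining cases, including $x\in J_0$, move to a uniform point of $J_+$ or of $J_-$. Choose between these two so that the overall conditional mean is $m(x)$.

From every state, each of $J_+$ and $J_-$ receives probability at least $1/8$. The chain therefore satisfies Doeblin's condition. Its marginal density is bounded, and is bounded below on $J_0$. By [13, Theorem 4.2], with memory, smoothness order and mixing exponent all equal to 1, the integrated mean-squared error of the selected predictor is
$$O\big((\ln N/N)^{1/3}\big). \tag{15}$$
Below, all empirical losses are measured relative to that of $m$.

*Two lags are cheap.* On the support of $(X_{t-1},X_{t-2})$, the sign of $x_1$ is constant on each of the four disjoint compact sets $J_\pm\times[-1,1]$ and $J_0\times J_\pm$. So $m(x_1)$ agrees on that support with an infinitely differentiable function of $(x_1,x_2)$ bounded by $1/8$. By Jackson's theorem [10], dimension $n=\lceil M^{1/100}\rceil$ approximates this function uniformly within $O(1/M)$. By (7), the minimal criterion is therefore
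$$O(M^{1/50-1}\ln M). \tag{16}$$

*One lag forces a low degree.* Fix a function $g$ with values in $[-1,1]$, and put
$$D(g)=\sum_{k_1<t\le N}\big[(X_t-g(X_{t-1}))^2-(X_t-m(X_{t-1}))^2\big].$$
Hoeffding's lemma, applied conditionally to each term, gives $Ee^{-D(g)/2}\le1$. The one-lag class of dimension $n$ has a uniform $1/N$-net with logarithmic cardinality $O(n\ln(nN))$. By a union bound, with probability tending to one, $D(g)\ge-Cn\ln(nN)$ for all $n$ and all $g$ in that class, where $C$ is a constant.

Since $M\asymp\sqrt N$, on this event and for large $N$ every one-lag criterion is at least $\operatorname{pen}(1,n)/2$. By (16), $\tilde p=1$ then forces $n=O(M^{1/50})=O(N^{1/100})$.

*A low degree is inaccurate.* By Bernstein's theorem [3], a polynomial of degree below $n$ differs from $m$ by at least $cn^{-3}$ somewhere on $J_0$, for a constant $c\in(0,1/2)$. This remains true after clipping.

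A polynomial of degree below $n$ with squared $L^2$ norm at most 2 is bounded by $n$, by the Cauchy–Schwarz inequality for its Legendre expansion. By Markov's inequality for polynomials [10], its derivative is bounded by $n^3$. An error of order $n^{-3}$ thus persists on a subinterval of $J_0$ with length of order $n^{-6}$. The integrated squared error is therefore at least a constant times $n^{-12}$.

Consequently, outside an event of vanishing probability, $\tilde p=1$ implies an integrated squared error of at least a constant times $N^{-12/100}$. By (15) and Markov's inequality, $\Pr\{\tilde p=1\}\to0$. □
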